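# A Short Proof of the Error Bound for Maximum Volume Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bound of Niu, Dai, Shang and Sugiyama for soft-label *maximum volume clustering* (MVC) controls the error of a partition by its error on a random labeled subset. Its original proof rests on transductive Rademacher complexity. In this paper, we prove it from first principles by pairing labeled samples with unlabeled ones. The proof uses only the inequalities of Jensen and Markov and $\cosh x\le e^{x^2/2}$. It gives a stronger bound, with no spectral term and with the constant $c_0\approx5.05$ reduced to $\sqrt{2\ln2}\approx1.18$. We also show that the bound cannot be made simultaneous over all initial solutions, and that the accompanying stability theorem is false as stated. A generic version of the latter is proved instead.

## 1 Introduction

Clustering algorithms are often assessed by asking an expert to label a few samples. For soft-label MVC, a method built on the *large volume principle* (El-Yaniv et al., 2008), Niu et al. (2011) justified this practice with an error bound.

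Their paper states two principal guarantees: this bound (their Theorem 8) and the *Equivalent Minima Theorem* (their Theorem 5). The second has counterexamples, given below, so we take the error bound as the main theorem.

The original proof represents the outputs of the algorithm through optimality conditions, estimates their *transductive Rademacher complexity*, and invokes a risk bound of El-Yaniv and Pechyony (2007; 2009). Most of the work lies in that risk bound.

In this paper, we avoid all three steps. The theorem concerns a partition computed without seeing the labels, so its observed error count is a sum sampled from a fixed list of numbers. Pairing the sampled positions with unsampled ones reduces the analysis of this sum to fair coin flips.

Section 2 recalls the method. Section 3 contains the complete proof (Sections 3.2 and 3.3), followed by supplementary results on which the proof does not depend. Section 4 discusses earlier work, and Section 5 concludes.

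## 2 Soft-Label Maximum Volume Clustering

Let $Q$ be a symmetric positive definite matrix describing $n$ samples, and let $\gamma>0$. Soft-label MVC considers

$$\min_{\mathbf h\in\mathbb R^n}\ -2\|\mathbf h\|_1+\gamma\,\mathbf h^\top Q\mathbf h\quad\text{s.t. }\|\mathbf h\|_2=1,\tag{1}$$

and partitions the samples by $\operatorname{sgn}(\mathbf h)$.

*Algorithm 1* of Niu et al. (2011) takes a class balance parameter $b>0$ and an initial solution $(\mathbf h_0,\eta_0)$. At step $t$ it finds a solution $\mathbf p_t$ of

$$\begin{aligned}\min_{\mathbf p}\ \ &\mathbf p^\top(\gamma Q-\eta_tI)\mathbf p+2\mathbf p^\top\big(\gamma Q\mathbf h_t-\operatorname{sgn}(\mathbf h_t)\big)\\ \text{s.t. }\ &2\mathbf p^\top\mathbf h_t+\mathbf h_t^\top\mathbf h_t=1,\quad|(\mathbf p+\mathbf h_t)^\top\mathbf 1|\le b,\end{aligned}\tag{2}$$

and sets

$$\mathbf h_{t+1}=\mathbf h_t+\mathbf p_t,\qquad\eta_{t+1}=\frac{\big(\gamma Q\mathbf h_{t+1}-\eta_t\mathbf p_t-\operatorname{sgn}(\mathbf h_t)\big)^\top\mathbf h_t}{\mathbf h_t^\top\mathbf h_t}.\tag{3}$$

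It stops once the change in $(\mathbf h,\eta)$ is within a tolerance. These details are needed only for a counterexample. The main proof uses only that the algorithm never sees the labeled subset.

Sign vectors are compared by the *Hamming clustering distance*

$$d_{\mathcal H}(\mathbf y,\mathbf y')=\tfrac12\min\{\|\mathbf y-\mathbf y'\|_1,\ \|\mathbf y+\mathbf y'\|_1\}.$$

## 3 Theoretical Analyses

In this section, we state and prove the bound, and then examine its limits.

### 3.1 Basic Formulation

Fix a ground truth $\mathbf y^*\in\{-1,+1\}^n$, a level $\delta\in(0,1)$ and an integer $1\le m\le n$ (written $n'$ by Niu et al.). Put $u=n-m$. Let $\mathcal L$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$. With $\ell$ the 0/1 loss, the amplified empirical error is

$$\hat d_{\mathcal L}(\mathbf y)=\frac nm\min\Big\{\sum_{i\in\mathcal L}\ell(y_i,y_i^*),\ \sum_{i\in\mathcal L}\ell(-y_i,y_i^*)\Big\}.$$

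**Theorem 1** (Niu et al., 2011, Theorem 8). *Let $\mathcal Y$ consist of the sign vectors of the possible outputs of Algorithm 1 for a given $Q$, and let $\eta^*$ be the maximal $\eta$ at termination. Let $\hat Q=(\gamma Q-\eta^*I)^{-1}$ have eigenvalues $\hat\lambda_1,\dots,\hat\lambda_n$, and put*

$$\mu=\sup_{\mathbf y\in\mathcal Y}\mathbf y^\top\hat Q\mathbf y,\qquad c_0=\sqrt{\tfrac{32}3\ln(4e)},$$

$$R=\min\Big\{\sqrt n,\ \Big(n\sum_i\hat\lambda_i^2\Big)^{1/2},\ \Big(\mu\sum_i\hat\lambda_i\Big)^{1/2}\Big\}.$$

*Then each $\mathbf y\in\mathcal Y$ satisfies, with probability at least $1-\delta$ over $\mathcal L$,*

$$d_{\mathcal H}(\mathbf y,\mathbf y^*)\le\hat d_{\mathcal L}(\mathbf y)+\frac{c_0n}{\sqrt m}+\sqrt{\frac{2nu}m\ln\frac1\delta}+\sqrt{\frac{2u}m}\,R.\tag{4}$$

The quantifiers are in their original order: first $\mathbf y$, then the probability. Section 3.4 shows that reversing them makes the statement false in general. About $R$ we use only that it is nonnegative.

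### 3.2 A Pairing Argument

**Lemma 2.** *Let $a_1,\dots,a_n\in[0,1]$, $A=\sum_{i=1}^na_i$ and $\hat A=\frac nm\sum_{i\in\mathcal L}a_i$. With probability at least $1-\delta$,*

$$|A-\hat A|\le\tau:=\sqrt{\frac{2nu}m\ln\frac2\delta}.$$

*Proof.* If $u=0$, then $\hat A=A$. Otherwise let $s=\min\{m,u\}$, write $\mathcal L=\{\pi(1),\dots,\pi(m)\}$ for a uniformly random permutation $\pi$, and set

$$W=\sum_{j=1}^sD_j,\qquad D_j=a_{\pi(m+j)}-a_{\pi(j)}\in[-1,1].$$

Given $\mathcal L$, the index $\pi(j)$ is uniform on $\mathcal L$ and $\pi(m+j)$ is uniform on its complement. Hence

$$\mathbb E[W\mid\mathcal L]=s\Big(\frac{A-m\hat A/n}u-\frac{\hat A}n\Big)=\frac su(A-\hat A).$$

Exchanging $\pi(j)$ and $\pi(m+j)$ preserves the distribution of $\pi$ and changes the sign of $D_j$ alone. Apply Jensen's inequality and then average over all $2^s$ sets of exchanges. For every real $\lambda$, this gives

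$$\mathbb E\,e^{\lambda s(A-\hat A)/u}\le\mathbb E\,e^{\lambda W}=\mathbb E\prod_{j=1}^s\cosh(\lambda D_j)\le e^{s\lambda^2/2}.$$

Markov's inequality with $\lambda=\pm\tau/u$ yields

$$\Pr\big(|A-\hat A|>\tau\big)\le2e^{-s\tau^2/(2u^2)}=2(\delta/2)^{sn/(mu)}\le\delta,$$

since $mu=s\max\{m,u\}\le sn$. □

### 3.3 Data-Dependent Error Bound

**Theorem 3.** *Every fixed $\mathbf y\in\{-1,0,+1\}^n$ satisfies, with probability at least $1-\delta$,*

$$d_{\mathcal H}(\mathbf y,\mathbf y^*)\le\hat d_{\mathcal L}(\mathbf y)+\sqrt{\frac{2nu}m\ln\frac2\delta}.\tag{5}$$

*In particular, Theorem 1 holds.*

*Proof.* Take $a_i=|y_i-y_i^*|/2$ in Lemma 2, so that $1-a_i=|y_i+y_i^*|/2$. Since $\ell(y_i,y_i^*)\ge a_i$ and $\ell(-y_i,y_i^*)\ge1-a_i$,

$$d_{\mathcal H}(\mathbf y,\mathbf y^*)-\hat d_{\mathcal L}(\mathbf y)\le\min\{A,n-A\}-\min\{\hat A,n-\hat A\}\le|A-\hat A|.$$

This proves (5). Inequality (4) follows from

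$$\sqrt{\frac{2nu}m\ln\frac2\delta}\le\sqrt{2\ln2}\,\frac n{\sqrt m}+\sqrt{\frac{2nu}m\ln\frac1\delta}$$

and $\sqrt{2\ln2}<c_0$. □

The proof of the main theorem is now complete. As an illustration, take $n=10^4$, $m=100$ and $\delta=0.05$. Then (4) adds more than $0.74n$ to the empirical error, even without its spectral term, whereas (5) adds less than $0.28n$.

### 3.4 Simultaneous Error Bounds

An evaluator may run a pool of candidates and choose among them after seeing the labels. This calls for a bound that holds for the whole pool at once.

**Corollary 4.** *For any $N$ fixed partitions, with probability at least $1-\delta$, all of them satisfy (4) with $\sqrt{2\ln(2N)}$ in place of $c_0$ and with the last term deleted. In particular, (4) holds simultaneously for any $N\le10^5$ fixed outputs.*

*Proof.* Apply (5) at level $\delta/N$, take a union bound, and split the square root as above. Finally, $2\ln(2\cdot10^5)<25<c_0^2$. □

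Niu et al. run their algorithm deterministically from a fixed initial solution, which is the case $N=1$. If the initial solution is free, however, there is no simultaneous version of (4).

**Theorem 5.** *Let $n=1024$, $m=256$, $\delta=1/e$ and $\mathbf 1^\top\mathbf y^*=0$. For any $\gamma,b>0$, there is a positive definite $Q$ with the following property. For every $\mathcal L$, some initial solution makes Algorithm 1 return a global minimizer of (1) whose sign vector violates (4), even with $R$ replaced by $\sqrt n$.*

The proof is in the appendix.

*Remark 1.* This does not conflict with the simultaneous bound of El-Yaniv and Pechyony. Their bound for soft labels uses the empirical *margin* loss and divides the complexity by the margin. The last term of (4) corresponds to margin one, that is, to the loss $\min\{1,\max\{0,1\mp h_iy_i^*\}\}$.

With this loss in $\hat d_{\mathcal L}$, inequality (4) holds for all unit vectors $\mathbf h$ and all $\mathcal L$. Indeed, the loss is at least $1-|h_i|$, and the Cauchy–Schwarz inequality gives

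$$\frac nm\sum_{i\in\mathcal L}(1-|h_i|)+\frac{c_0n}{\sqrt m}\ge n+\frac{(c_0-1)n}{\sqrt m}\ge d_{\mathcal H}(\operatorname{sgn}(\mathbf h),\mathbf y^*).$$

### 3.5 Finite Sample Stability

The Equivalent Minima Theorem of Niu et al. (2011) asserts that all minima of (1) give the same partition whenever $Q$ has $n$ distinct eigenvalues. This fails even for global minima.

**Theorem 6.** *Fix $\gamma>0$.*

*(a) For every $n\ge2$, there is a positive definite $Q$ with distinct eigenvalues such that every vector in $\{-1,+1\}^n$ is the sign vector of a global minimizer of (1).*

*(b) There is a $3\times3$ Gaussian kernel matrix with distinct eigenvalues for which two global minimizers give different partitions.*

Global minima do agree for generic $Q$.

**Theorem 7.** *Fix $\gamma>0$. For Lebesgue-almost every symmetric positive definite $Q$, the global minimizer of (1) is unique up to sign.*

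Both proofs are in the appendix.

## 4 Related Works

The closest work is Niu et al. (2011). An extended treatment appears in Niu et al. (2013); our statements and counterexamples refer to the 2011 version only. The risk bound used there needs a martingale inequality for functions of random permutations, a ghost sample, a comparison with independent three-valued variables (the source of $c_0$), and a contraction inequality (El-Yaniv & Pechyony, 2009). Applying it further requires spectral estimates for the set of outputs. Sections 3.2 and 3.3 replace this whole chain.

Another related line is concentration for sampling without replacement. Lemma 2 is not a new inequality. Versions with better constants follow from Hoeffding (1963), Serfling (1974), and Bardenet and Maillard (2015), and Derbeko et al. (2004) used such inequalities for explicit transductive error bounds. One could cite them in place of Lemma 2, but their proofs combine Hoeffding's lemma with either a convex comparison to sampling with replacement or a martingale. The constant in (4) leaves enough room for the pairing argument, which needs none of these.

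The ingredients of that argument are also known. Exchanging points between two samples is the symmetrization idea of Vapnik and Chervonenkis (1971). Kim et al. (2022) couple permutation statistics with independent exchanges, building on Dümbgen (1998) and on Hoeffding's averaging argument, and our proof of Lemma 2 is a linear instance of this method. Tolstikhin et al. (2015) use a similar Jensen step in transduction. The contribution here is to show that this elementary argument gives the entire MVC bound in a stronger form, together with the limits established in Sections 3.4 and 3.5.

## 5 Conclusions

We proved the error bound for soft-label MVC by one pairing argument, removing its spectral term and reducing its constant. The proof shows that the guarantee comes from the random choice of labeled samples, so it applies to any two-way clustering computed without them. The bound extends to finite pools of partitions, but not simultaneously to all possible outputs. Distinct eigenvalues do not ensure a unique optimal partition, although almost every $Q$ has one.

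## 6 Appendix: Supplementary Proofs

### 6.1 Proof of Theorem 5

*Proof.* By perturbing $n^{-1/2}\mathbf 1$ on the unit sphere, choose a unit vector $\mathbf r$ with distinct positive entries and $\|\mathbf r-n^{-1/2}\mathbf 1\|_1\le b$. Let $Q=\gamma^{-1}\operatorname{diag}(1/r_1,\dots,1/r_n)$. The objective of (1) equals

$$\sum_{i=1}^n\frac{(|h_i|-r_i)^2}{r_i}-\sum_{i=1}^nr_i.\tag{6}$$

Its global minimizers are therefore exactly the element-wise products $\mathbf y\circ\mathbf r$ with $\mathbf y\in\{-1,+1\}^n$.

Suppose $\mathbf 1^\top\mathbf y=0$, and start Algorithm 1 at $\mathbf h_0=\mathbf y\circ\mathbf r$, $\eta_0=0$. Then

$$\gamma Q\mathbf h_0=\operatorname{sgn}(\mathbf h_0),\qquad\|\mathbf h_0\|_2=1,\qquad|\mathbf h_0^\top\mathbf 1|=|\mathbf y^\top(\mathbf r-n^{-1/2}\mathbf 1)|\le b.$$

So (2) minimizes $\gamma\mathbf p^\top Q\mathbf p$ over a set containing $\mathbf 0$. Hence $\mathbf p_0=\mathbf 0$, (3) gives $\eta_1=0$, and the algorithm returns $\mathbf h_0$. Thus every balanced sign vector comes from a possible output.

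Now fix any $\mathcal L$. Each class of $\mathbf y^*$ has at least $256$ members outside $\mathcal L$. Flip the labels of exactly $256$ such members in each class, and call the result $\mathbf y$. This vector is balanced, with $\hat d_{\mathcal L}(\mathbf y)=0$ and $d_{\mathcal H}(\mathbf y,\mathbf y^*)=512$. With $\sqrt n$ in place of $R$, the right side of (4) is

$$64c_0+2\sqrt{6144}<324+157<512.\qquad\square$$

### 6.2 Proof of Theorem 6

*Proof.* (a) The matrix $Q$ in Section 6.1 has distinct eigenvalues, and identity (6) holds for every $n$.

(b) Take an isosceles triangle whose base $x_1x_3$ is shorter than its legs. Its Gaussian kernel matrix has unit diagonal, $Q_{12}=Q_{23}=c$ and $Q_{13}=d$, where $0<c<d<1$. The eigenvalues are

$$1-d\qquad\text{and}\qquad1+\tfrac12\big(d\pm\sqrt{d^2+8c^2}\big).$$

They are distinct because $0<\sqrt{d^2+8c^2}<3d$.

Let $\mathbf h$ be a global minimizer, which exists by compactness. No entry $h_i$ is zero. Otherwise, along the curve $\mathbf h\cos\theta+\mathbf e_i\sin\theta$, the objective near $\theta=0$ would be a smooth function minus $2|\sin\theta|$, which has no local minimum at $0$.

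On the sphere, the objective is $-2\|\mathbf h\|_1+\gamma+2\gamma B(\mathbf h)$, where

$$B(\mathbf h)=c\,h_2(h_1+h_3)+d\,h_1h_3.$$

Suppose $h_1h_3>0$. If $h_1h_2>0$, negating $h_2$ decreases $B$. If $h_1h_2<0$, exchanging $h_2$ and $h_3$ changes $B$ by $(d-c)h_1(h_2-h_3)<0$. Both operations preserve the two norms, contradicting minimality. Hence $h_1h_3<0$.

By symmetry, $(h_3,h_2,h_1)$ is also a global minimizer. Both minimizers separate $x_1$ from $x_3$, but one groups $x_2$ with $x_1$ and the other groups it with $x_3$. □

### 6.3 Proof of Theorem 7

*Proof.* We use the standard envelope argument. The optimal value $v(Q)$ of (1) is a minimum of affine functions of $Q$ over a compact sphere, so it is finite and concave on the space of symmetric matrices. A finite concave function on a Euclidean space is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5).

If $\mathbf h$ is a global minimizer at $Q$, then

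$$v(Q+S)\le v(Q)+\gamma\,\mathbf h^\top S\mathbf h$$

for every symmetric $S$, with equality at $S=0$. At a point of differentiability this forces $\gamma\,\mathbf h\mathbf h^\top=\nabla v(Q)$, which determines $\mathbf h$ up to sign. □
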